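# Convex Order and the Radius of Decision-Dependent Wasserstein Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca and Junca robustify stochastic programs with expected value constraints by placing a Wasserstein ball around the empirical law of each real outcome. With $N$ samples, such balls of order 2 may need a radius of order $N^{-1/4}$ to contain the true laws. We show that a much smaller radius suffices for them to contain laws that dominate the true ones in convex order, provided that their support is unrestricted. This certifies, for all decisions at once, the expected constraint, the variance, and every other criterion that is monotone in this order. For a bounded outcome class with martingale type constant $M$, and any sampling distribution, the radius is $O(M\sqrt{\log N/N})$ at fixed confidence. For bounded outcomes that are Lipschitz in a bounded $m$-dimensional decision, it is $O(\sqrt{m/N})$. The logarithm in the first bound is necessary even for the variance. For long-only portfolios of $m$ assets with returns in $[-1,1]$, the optimal order is $\sqrt{\log m\log N/N}$ when $(\log_2m)^4\le N\le m^{O(1)}$. As a special case, $N$ random rows of a bounded orthonormal system form a restricted isometry on $k$-sparse vectors once $N/\log N\gtrsim k\log m$.

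**Keywords:** Robust optimization · Expectation constraints · Wasserstein metric · Convex order · Mean-variance model

## 1 Introduction

Let $\xi$ be a random element of a set $\Xi$ with unknown law $\mathbb P$, and let $\widehat{\mathbb P}_N$ be the empirical law of $N$ independent copies of $\xi$. For a real function $f$ on $\Xi$, write $\mathbb P^f$ and $\widehat{\mathbb P}^f_N$ for its laws under these two measures. Our subject is the program

$$J=\inf\big\{\Phi(\mathbb P^{F_x})\ :\ \mathbb E_{\mathbb P}[G_x]\ge\mu,\ x\in\mathcal X\big\}.\tag{1}$$

Here $F_x=F(x,\cdot)$ and $G_x=G(x,\cdot)$ are the outcomes of the decision $x$, and $\Phi$ is a risk criterion. Taking $\Phi$ to be the variance gives the mean-variance model.

**Definition 1 (Wasserstein ball).** *Let $Q_\nu$ be the quantile function of a law $\nu$ on $\mathbb R$, and put $W_p(\nu,\nu')=\|Q_\nu-Q_{\nu'}\|_{L^p(0,1)}$. The ball $\mathcal B_\varepsilon(\nu)$ consists of all laws on $\mathbb R$ within $W_2$-distance $\varepsilon$ of $\nu$. We write $\Phi^\varepsilon(\nu)$ for the supremum of $\Phi$ over this ball.*

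Fonseca and Junca [8] replace (1) by

$$\widehat J_N(\varepsilon)=\inf\Big\{\Phi^{\varepsilon\gamma_{x,F}}\big(\widehat{\mathbb P}_N^{F_x}\big)\ :\ \inf_{\nu\in\mathcal B_{\varepsilon\gamma_{x,G}}(\widehat{\mathbb P}_N^{G_x})}\int s\,\nu(ds)\ge\mu,\ x\in\mathcal X\Big\},\tag{2}$$

where $\gamma_{x,F},\gamma_{x,G}>0$ are Lipschitz constants with respect to $\xi$. The balls are one-dimensional, which makes (2) explicit. The constraint subtracts $\varepsilon\gamma_{x,G}$ from the sample mean, and the variance objective adds $\varepsilon\gamma_{x,F}$ to the sample standard deviation.

The remaining question is how large $\varepsilon$ must be. The guarantee in [8] assumes that $\mathbb P$ is within distance $\varepsilon$ of $\widehat{\mathbb P}_N$ on $\Xi$, a requirement that suffers from the curse of dimensionality [15]. The experiments there use a bootstrap rule instead.

One can ask only that each one-dimensional ball contain its true law. For $W_1$ this is possible at rate $N^{-1/2}$ under suitable complexity conditions [3, 5]. For $W_2$, which the variance requires, it is not. If $\xi$ is a fair sign and $\hat q$ is the observed frequency of $+1$, then $W_2^2(\mathbb P,\widehat{\mathbb P}_N)=4|\hat q-\frac12|$, so the radius must be of order $N^{-1/4}$. Up to logarithms, this is the rate obtained for affine decisions in [16, 21].

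Faster rates are known in narrower settings.

- Gao [10] treats expected losses when $\mathbb P$ satisfies a transportation inequality.
- Wu, Li and Mao [21] treat criteria that are stable under $L^1$ perturbations. Their radius depends on the criterion, and their condition excludes the variance.
- Zhou et al. [23] obtain Moreau envelope bounds for linear models with Gaussian data.
- Srebro, Sridharan and Tewari [20] treat one nonnegative smooth loss over an arbitrary bounded class. Their bound corresponds to a radius of $\log^{3/2}N$ times the worst-case Rademacher complexity.
- For the square of a linear outcome, Rudelson [18] gives the sharp factor $\sqrt{\log N}$ on the Euclidean ball, and [12] extends this line of work to uniformly convex bodies. On the $\ell_1$ ball the question is the restricted isometry problem [7, 13].

A risk-averse user does not need the ball to contain the true law. It is enough that it contain a riskier one. We determine the radius needed for this, with the following contributions.

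- For bounded classes with martingale type constant $M$, the radius $O(M\sqrt{\log N/N})$ certifies all decisions and all risk-averse criteria simultaneously (Theorem 1). Nothing is assumed about the law on $\Xi$, and the program need not be convex.
- For bounded classes with a finite entropy integral in the supremum norm, the logarithm disappears (Theorem 2).
- For portfolios with bounded returns, Theorem 1 is optimal up to a constant, both dimension-free in the Euclidean geometry and in the stated range for the $\ell_1$ geometry (Theorem 3). In these cases all risk-averse criteria together need no larger a radius, in order, than the variance alone.

Section 2 states the general results. Sections 3 and 4 apply them to inventory and portfolio problems, and Section 5 lists what remains open. The proofs are in Appendix A.

## 2 Problem formulation and main results

Throughout, $N\ge3$, and $C$ denotes universal constants. Every function class is assumed to consist of measurable functions and to have a countable subclass that is dense under pointwise sequential convergence.

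### 2.1 The smallest valid radius

For laws with finite second moments, write $\nu\preceq\eta$ if $\int\phi\,d\nu\le\int\phi\,d\eta$ for all convex $\phi$. Call $\Phi$ *risk-averse* if $\nu\preceq\eta$ implies $\Phi(\nu)\le\Phi(\eta)$. Examples are the mean and its negative, the variance, expected convex losses, and

$$\mathrm{CVaR}_\alpha(\nu)=\frac1\alpha\int_{1-\alpha}^1Q_\nu .$$

Suprema and nondecreasing functions of risk-averse criteria are also risk-averse.

Let $\mathcal C$ be the cone of nondecreasing functions in $L^2(0,1)$, and define

$$\Delta(\nu,\nu')=\sup\big\{\langle u,Q_\nu-Q_{\nu'}\rangle\ :\ u\in\mathcal C,\ \|u\|_2\le1\big\}.$$

This quantity is not symmetric, but it satisfies the triangle inequality and $\Delta\le W_2$. It is the weak transport distance studied in [1, 11], where part (a) below is known.

**Lemma 1.** *For laws with finite second moments:*

*(a) $\Delta(\nu,\nu')=\min\{W_2(\eta,\nu'):\nu\preceq\eta\}$.*

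*(b) The inequality $\Phi(\nu)\le\Phi^\varepsilon(\nu')$ holds for every risk-averse $\Phi$ if and only if $\varepsilon\ge\Delta(\nu,\nu')$.*

*(c) If $\Delta(\nu,\nu')\le\varepsilon$, then $\Phi^{\varepsilon'}(\nu)\le\Phi^{\varepsilon+\varepsilon'}(\nu')$ for all risk-averse $\Phi$ and all $\varepsilon'\ge0$.*

For a class $\mathcal F$, we therefore study

$$\varepsilon_N^*(\mathcal F)=\sup_{f\in\mathcal F}\max\big\{\Delta(\mathbb P^f,\widehat{\mathbb P}_N^f),\ \Delta(\widehat{\mathbb P}_N^f,\mathbb P^f)\big\}.$$

The first term is exactly the radius needed for valid certificates. The second limits their conservatism.

### 2.2 Bounds on the radius

Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. The *martingale type constant* of a class $\mathcal H$ is the least $M$ such that

$$\mathbb E\sup_{h\in\mathcal H}\Big(\sum_{s=1}^T\sigma_sa_sh(\zeta_s)\Big)^2\le M^2\,\mathbb E\sum_{s=1}^Ta_s^2\tag{3}$$

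for every $T$ and all $a_s\in\mathbb R$, $\zeta_s\in\Xi$ that are functions of $\sigma_1,\dots,\sigma_{s-1}$. Passing to the symmetric convex hull of $\mathcal H$ does not change it.

For $q\ge2$, the $\ell_q$ norm satisfies [2]

$$\tfrac12\big(\|z+w\|_q^2+\|z-w\|_q^2\big)\le\|z\|_q^2+(q-1)\|w\|_q^2 .$$

Iterating this inequality bounds the constant for linear functions $\langle x,\cdot\rangle$ in two basic cases.

- If $\|x\|_2\le1$ and $\|\xi\|_2\le R$ in any Hilbert space, then $M\le R$.
- If $\|x\|_1\le1$ and $\|\xi\|_\infty\le R$ in $\mathbb R^m$, then $M\le eR\sqrt{1+\log m}$, by taking $q=2+\log m$.

**Assumption 1 (Type).** *Every $f\in\mathcal F$ satisfies $|f|\le R$ and has the form $f(\xi)=\psi(\xi,h(\xi))$ with $h\in\mathcal H$. The function $\psi$ is fixed and 1-Lipschitz in its second argument. The class $\mathcal H$ satisfies (3) with a constant $M\ge R$.*

The choice $\psi(\xi,s)=s$ is allowed, so this covers every class with a finite type constant.

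**Theorem 1.** *Under Assumption 1, for every law $\mathbb P$ on $\Xi$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\varepsilon_N^*(\mathcal F)\le C\,\frac{M\sqrt{\log N}+R\sqrt{\log(1/\beta)}}{\sqrt N}.$$

For nonlinear outcomes with few parameters there is a bound without the logarithm. Let $\mathcal N(\mathcal F,r)$ be the covering number of $\mathcal F$ in the supremum norm.

**Theorem 2.** *Suppose that $|f|\le R$ for all $f\in\mathcal F$, and that $\mathcal D=\int_0^R\sqrt{\log\mathcal N(\mathcal F,r)}\,dr$ is finite. For every $\mathbb P$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\varepsilon_N^*(\mathcal F)\le C\,\frac{\mathcal D+R\sqrt{\log(2/\beta)}}{\sqrt N}.$$

Suppose, for instance, that $x$ ranges over a subset of the unit ball of a norm on $\mathbb R^m$, and that $\sup_\xi|f_x-f_{x'}|\le R\|x-x'\|$. Then $\mathcal D\le CR\sqrt m$.

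Any risk-averse criterion that is Lipschitz for $W_2$ has the same Lipschitz bound in terms of $\Delta$, by Lemma 1(a). Hence $\varepsilon_N^*(\mathcal F)\le\varepsilon$ implies, for all $f\in\mathcal F$,

$$\begin{aligned}
\big|\mathrm{sd}(\mathbb P^f)-\mathrm{sd}(\widehat{\mathbb P}_N^f)\big|&\le\varepsilon,\\
\big|\mathrm{CVaR}_\alpha(\mathbb P^f)-\mathrm{CVaR}_\alpha(\widehat{\mathbb P}_N^f)\big|&\le\varepsilon/\sqrt\alpha,\\
\big|(\mathbb E_{\mathbb P}\,\phi(f))^{1/2}-(\mathbb E_{\widehat{\mathbb P}_N}\phi(f))^{1/2}\big|&\le\varepsilon\sqrt{K/2}.
\end{aligned}\tag{4}$$

Here $\alpha\in(0,1]$ is arbitrary, and $\phi$ is any nonnegative convex function with a $K$-Lipschitz derivative. The last line uses the inequality $\phi'^2\le2K\phi$.

### 2.3 Consequences for the robust program

Let $\mathcal F_F=\{F_x/\gamma_{x,F}:x\in\mathcal X\}$, and define $\mathcal F_G$ in the same way. Adding a constant to each function leaves $\varepsilon_N^*$ unchanged, so these classes may be centered freely. Let $J(\varepsilon)$ be the value of (2) when the balls are centered at the true laws.

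**Corollary 1.** *On the event $\max\{\varepsilon_N^*(\mathcal F_F),\varepsilon_N^*(\mathcal F_G)\}\le\varepsilon$, the following hold for every $\mu$ and every risk-averse $\Phi$. Each feasible point of (2) is feasible for (1), its true risk is at most its robust objective value, and*

$$J\le\widehat J_N(\varepsilon)\le J(2\varepsilon).$$

In particular, $\Phi$ and $\mu$ may be chosen after seeing the data. The same proof applies to any further constraints that bound risk-averse criteria of these outcomes.

*Remark 1 (Other orders).* For $p\le2$, the same radius gives a $W_p$-ball containing a dominating law, since $W_p\le W_2$. For $p>2$ and $|f|\le R$, the radius $(2R)^{1-2/p}\varepsilon^{2/p}$ does so; see A.1.

*Remark 2 (Other samples).* Both theorems hold for independent observations with different laws, with $\mathbb P$ the average of those laws. The proofs are unchanged.

Unbounded i.i.d. data can be handled by conditioning. Suppose that the hypotheses hold on a set $\Xi_0$ with $\mathbb P(\Xi_0^c)\le\beta/N$. With probability at least $1-\beta$ the sample lies in $\Xi_0$, and conditionally on this it is i.i.d. from $\mathbb P(\cdot\mid\Xi_0)$. Couple the two laws by resampling the points outside $\Xi_0$. The bounds then hold with probability $1-2\beta$ after adding $\sup_f\big(\mathbb E[(|f|+R)^2\,1_{\Xi_0^c}]\big)^{1/2}$.

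*Remark 3 (Two necessary restrictions).* For a fair sign, the only law on $[-1,1]$ that dominates the true law is the true law itself. So if the balls are restricted to the range of the outcome, the radius is again of order $N^{-1/4}$. The same is true if all criteria are admitted, including the indicator of the true law.

## 3 Newsvendor problem

Let $\xi=(d,w)$, where $d\in[0,1]$ is the demand and $w$ is a feature vector in the unit ball of a separable Hilbert space. A decision $x$ in that unit ball orders the quantity $\langle x,w\rangle^+$. With selling price 1 and unit cost $c\in(0,1)$, put

$$F_x=c\langle x,w\rangle^+-\min\{d,\langle x,w\rangle^+\},\qquad G_x=-\big(d-\langle x,w\rangle^+\big)^+ .$$

The constraint in (1) limits the expected shortage. We take $\gamma_{x,F}=\gamma_{x,G}=1$, which are Lipschitz constants with respect to demand.

Both outcomes are bounded by 1 and are 1-Lipschitz in $\langle x,w\rangle$. Assumption 1 therefore holds with $M=R=1$.

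**Proposition 1.** *In this model, for every law of $(d,w)$, the conclusions of Corollary 1 hold with probability at least $1-\beta$ for $\varepsilon=C\sqrt{\log(N/\beta)/N}$. If $w$ is a constant scalar, $\varepsilon=C\sqrt{\log(2/\beta)/N}$ suffices.*

The two claims follow from Theorems 1 and 2, applied to each class at level $\beta/2$. They cover the mean-variance newsvendor with any number of features and any discrete demand distribution.

## 4 Portfolio optimization

Let $F_x=G_x=\langle x,\xi\rangle$, where $\xi\in\mathbb R^m$ is the vector of returns, and let $\mathcal X\subset\mathbb R^m\setminus\{0\}$. Theorem 1 and the two examples following (3) give the next result.

**Corollary 2.** *The conclusions of Corollary 1 hold with probability at least $1-\beta$ in each of the following cases.*

*(i) $\|\xi\|_2\le R$, both Lipschitz constants equal $\|x\|_2$, and*
$$\varepsilon=CR\sqrt{\log(N/\beta)/N}.$$

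*(ii) $\|\xi\|_\infty\le R$, both Lipschitz constants equal $\|x\|_1$, and*
$$\varepsilon=CR\sqrt{\big(\log(2m)\log N+\log(1/\beta)\big)/N}.$$

For linear outcomes, the projection of an unrestricted Wasserstein ball in $\mathbb R^m$ is the corresponding one-dimensional ball [21, Proposition 1]. Corollary 2 therefore also applies to the standard Wasserstein model, with transport norm $\ell_2$ in case (i) and $\ell_\infty$ in case (ii).

### 4.1 Optimality of the radius

**Theorem 3.** *There is a universal $c>0$ for which the following return laws exist. In each case, with probability tending to one, some long-only portfolio has return zero on the whole sample, while its true return is Bernoulli with parameter $q\le\frac12$.*

*(i) Laws with $\|\xi\|_2\le1$ and $q\ge c\log N/N$, for $m=\lfloor2N/\log N\rfloor$ and $N\to\infty$. The portfolio holds a single asset.*

*(ii) Laws with $\|\xi\|_\infty\le1$ and*
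$$q\ge c\,\frac{\log m\,\log\min\{m,N\}}{N},$$
*whenever $m,N\to\infty$ with $(\log_2m)^4\le N$.*

In the respective norms, these portfolios have Lipschitz constant 1. Their robust variance is thus $\varepsilon^2$, whereas their true variance is $q(1-q)$. A valid variance certificate requires $\varepsilon\ge\sqrt{q/2}$.

At fixed confidence, Corollary 2(i) is therefore optimal among dimension-free bounds. Corollary 2(ii) is optimal when $(\log_2m)^4\le N\le m^\theta$, up to a constant depending on $\theta$. Applying the criterion $\int|s|^p\,\nu(ds)$ to the same portfolios shows that the radius in Remark 1 has the optimal order for each $p>2$ in these two settings.

### 4.2 Second moments and restricted isometries

Apply the last line of (4), with $\phi(s)=s^2$, to the $\ell_1$ ball.

**Corollary 3.** *Suppose that $\mathbb E\,\xi\xi^T=I_m$ and $\|\xi\|_\infty\le R$. Let $A$ have independent rows distributed as $\xi^T/\sqrt N$, with $N$ rows in all. With probability at least $1-\beta$, for all $x\in\mathbb R^m$,*

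$$\big|\|Ax\|_2-\|x\|_2\big|\le CR\sqrt{\frac{\log(2m)\log N+\log(1/\beta)}N}\ \|x\|_1 .$$

A $k$-sparse vector satisfies $\|x\|_1\le\sqrt k\,\|x\|_2$. For fixed $R$, distortion and confidence, $O(k\log k\log m)$ rows therefore suffice when $k\ge\log m$.

The best earlier bound known to us is $O(k\log^2k\log m)$, due to Haviv and Regev [13]. For Walsh matrices, $\Omega(k\log k\log(m/k))$ rows are necessary when $k$ and $m/k$ exceed a power of $\log m$ [4]. We record Corollary 3 as a measure of the strength of Theorem 1, and make no claim of priority for this special case.

## 5 Conclusions and future work

For bounded outcome classes of finite type, a 2-Wasserstein radius of order $\sqrt{\log N/N}$ protects every decision under every risk-averse criterion. This holds even when the balls are far too small to contain the true laws. The portfolio examples show that the order cannot be improved in general.

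Three questions remain. We do not know whether Theorem 1 holds when (3) is assumed only for deterministic $a_s$ and $\zeta_s$. We have not determined the exact dependence on $m$ in Corollary 2(ii) when $N$ is superpolynomial in $m$. Finally, the universal constants are not optimized, so the results give the order of the radius and not a tuned numerical value.

## A Proofs of Lemmas and Theorems

Section A.1 treats the convex order, and A.2 reduces Theorems 1 and 2 to an inequality for random signs. Sections A.3 and A.4 prove that inequality under Assumption 1. Sections A.5 and A.6 prove Theorems 2 and 3.

We use Dudley's entropy bound and two other standard facts.

- *Contraction* [14, Theorem 4.12]. If the functions $\varphi_i$ are 1-Lipschitz and vanish at 0, then for bounded $T\subset\mathbb R^N$,
$$\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|.$$
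- *Concentration* [6, Theorem 6.10]. If $Z=\sup_{w\in T}|\langle\sigma,w\rangle|$ and $\|w\|_2\le\rho$ on $T$, then for $u\ge0$,
$$\Pr\big(Z>\mathbb EZ+\rho\sqrt{8u}\big)\le e^{-u}.\tag{5}$$

### A.1 Proofs of Lemma 1 and Corollary 1

*Proof (Lemma 1).* The relation $\nu\preceq\eta$ holds if and only if the means agree and $\int_s^1Q_\nu\le\int_s^1Q_\eta$ for all $s$ [19, Section 3.A]. Equivalently, $\langle u,Q_\nu-Q_\eta\rangle\le0$ for all $u\in\mathcal C$.

(a) If $\nu\preceq\eta$, then
$$\langle u,Q_\nu-Q_{\nu'}\rangle\le\langle u,Q_\eta-Q_{\nu'}\rangle\le\|u\|_2\,W_2(\eta,\nu').$$
Conversely, let $v$ be the orthogonal projection of $Q_\nu-Q_{\nu'}$ onto $\mathcal C$. Then $\|v\|_2=\Delta(\nu,\nu')$, and $Q_\nu-Q_{\nu'}-v$ has a nonpositive inner product with every element of $\mathcal C$. The nondecreasing function $Q_{\nu'}+v$ is therefore the quantile function of a law $\eta\succeq\nu$ at distance $\|v\|_2$ from $\nu'$.

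(b) Sufficiency follows from (a). If $\varepsilon<\Delta(\nu,\nu')$, take the risk-averse criterion $\Phi(\eta)=\langle v/\|v\|_2,Q_\eta\rangle$. Then $\Phi^\varepsilon(\nu')\le\Phi(\nu')+\varepsilon<\Phi(\nu)$.

(c) Every $\eta\in\mathcal B_{\varepsilon'}(\nu)$ satisfies $\Delta(\eta,\nu')\le\varepsilon+\varepsilon'$. Apply (b). ∎

If both laws are supported in $[-R,R]$, then $|v|\le2R$. Indeed, truncating $v$ at $\pm2R$ preserves monotonicity and does not increase its distance to $Q_\nu-Q_{\nu'}$. Thus $\|v\|_p\le(2R)^{1-2/p}\|v\|_2^{2/p}$ for $p>2$, which proves Remark 1.

*Proof (Corollary 1).* Scaling both laws by $\gamma>0$ multiplies $\Delta$ by $\gamma$. Apply Lemma 1(b) to $\Phi$ for the objective, and to the negative of the mean for the constraint. This gives the claims about feasible points and the inequality $J\le\widehat J_N(\varepsilon)$.

Now apply Lemma 1(c) with $\nu$ the empirical law and $\nu'$ the true law. Every point feasible for $J(2\varepsilon)$ is then feasible for (2), with no larger objective value. ∎

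### A.2 Reduction to random signs

The distance $\Delta$ between two samples is witnessed by a convex function whose derivative is small on both samples.

**Lemma 2.** *Let $\nu,\nu'$ be the empirical laws of $a_1\le\dots\le a_N$ and $b_1\le\dots\le b_N$, all in $[-R,R]$. Put $V=\sqrt N\,\Delta(\nu,\nu')$. There is a convex $C^1$ function $\phi$ with $|\phi'|\le2R$ such that*

$$\sum_i\big(\phi(a_i)-\phi(b_i)\big)\ge\tfrac12V^2,\qquad\sum_i\big(\phi'(a_i)^2+\phi'(b_i)^2\big)\le5V^2 .$$

*Proof.* Let $v\in\mathbb R^N$ be the projection of $a-b$ onto the nondecreasing vectors. Averaging an element of $\mathcal C$ over the $N$ intervals of length $1/N$ preserves monotonicity, so $\|v\|_2=V$. Also $|v_i|\le2R$.

Put $y=b+v$. Since $0\le v_{i+1}-v_i\le y_{i+1}-y_i$, we can define $\phi'$ by linear interpolation of the points $(y_i,v_i)$, with constant extension outside their range. This function is nondecreasing and 1-Lipschitz.

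Let $\{k,\dots,l\}$ be a maximal block on which $v$ is constant. Monotonicity is preserved by a small shift of the whole block, a small decrease of $v_k$, or a small increase of $v_l$. Optimality of $v$ therefore gives

$$\sum_{i=k}^la_i=\sum_{i=k}^ly_i,\qquad y_k\le a_k,\qquad a_l\le y_l .$$

All $a_i$ of the block thus lie in $[y_k,y_l]$, where $\phi'$ is constant. It follows that $\phi'(a_i)=v_i$ and $\sum_i\phi(a_i)=\sum_i\phi(y_i)$.

Finally, $b_i=y_i-v_i$ and $\phi'$ is 1-Lipschitz. Hence $\phi(b_i)\le\phi(y_i)-\frac12v_i^2$ and $|\phi'(b_i)|\le2|v_i|$. ∎

Let $\mathcal U$ be the set of convex $C^1$ functions on $[-R,R]$ with $\phi(-R)=0$ and $0\le\phi'\le2R$. Given points $\xi_1,\dots,\xi_N$ and a function $f$, write $t_i=f(\xi_i)$ and $\phi'(t)=(\phi'(t_i))_{i\le N}$.

Say that a class $\mathcal F$, bounded by $R$, has *property $S(\Gamma)$* if the following holds. For all fixed points $\xi_1,\dots,\xi_N$ and all $u\ge0$, with probability at least $1-e^{-u}$ over the signs,

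$$\Big|\sum_i\sigma_i\phi(t_i)\Big|\le C\big(\Gamma+R\sqrt u\big)\big(\|\phi'(t)\|_2+R\big)\quad\text{for all }f\in\mathcal F,\ \phi\in\mathcal U.\tag{6}$$

**Lemma 3.** *If $\mathcal F$ and $-\mathcal F$ have property $S(\Gamma)$ with $\Gamma\ge R$, then with probability at least $1-\beta$,*
$$\sqrt N\,\varepsilon_N^*(\mathcal F)\le C\big(\Gamma+R\sqrt{\log(1/\beta)}\big).$$

*Proof.* Take an independent copy of the sample, with empirical law $\widehat{\mathbb P}'_N$. Define $D$ in the same way as $\varepsilon_N^*(\mathcal F)$, with $\widehat{\mathbb P}'_N$ in place of $\mathbb P$.

The function $\Delta^2$ is jointly convex under mixtures of laws. To see this, mix the optimal laws $\eta$ from Lemma 1(a). Mixing preserves the convex order, and $W_2^2$ is jointly convex. Since $\mathbb E\,\widehat{\mathbb P}'_N=\mathbb P$, we obtain

$$\varepsilon_N^*(\mathcal F)^2\le\mathbb E\big[D^2\mid\widehat{\mathbb P}_N\big].\tag{7}$$

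Exchange the $i$th points of the two samples whenever $\sigma_i=-1$. This does not change the law of $D$. Condition on the original $2N$ points, and denote the values of $f$ on the two original samples by $t$ and $t'$.

For any $f$, and either ordering of the exchanged samples, Lemma 2 gives a function $\phi$ with

$$\tfrac12V^2\le\Big|\sum_i\sigma_i\big(\phi(t_i)-\phi(t_i')\big)\Big|,\qquad\|\phi'(t)\|_2,\ \|\phi'(t')\|_2\le\sqrt5\,V .$$

Normalize $\phi$ so that its minimum on $[-R,R]$ is zero. Splitting $\phi'$ into its positive and negative parts gives $\phi(s)=\phi_1(s)+\phi_2(-s)$ with $\phi_1,\phi_2\in\mathcal U$. Both $\phi_1'(s)$ and $\phi_2'(-s)$ are at most $|\phi'(s)|$.

Apply (6) to $\mathcal F$ and $-\mathcal F$ on each original sample. With probability at least $1-4e^{-u}$, we get $V^2\le C(\Gamma+R\sqrt u)(V+R)$ for all $f$ and both orderings. Since $\Gamma\ge R$, there is a universal $C_1$ such that

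$$Y=\frac{ND^2/C_1-\Gamma^2}{R^2}\quad\text{satisfies}\quad\Pr(Y>u)\le4e^{-u}\quad(u\ge0).$$

Thus $\mathbb E\,e^{Y/2}\le5$. By (7) and Jensen's inequality, the same exponential moment bound holds with $\varepsilon_N^*(\mathcal F)$ in place of $D$. Markov's inequality completes the proof. ∎

### A.3 One description budget for all scales

Fix $\xi_1,\dots,\xi_N$, and put $r_j=R2^{-j}$ and $L=\lceil\log_2N\rceil$.

We describe each $f$ at accuracies $r_1,\dots,r_L$ by recording the mistakes of an online predictor. Zhang [22] used mistake bounds to obtain covers at a single scale. The potential below is the Burkholder function of (3); see [9, 17]. We do not restart the predictor between scales, so that all scales draw on a single budget.

**Lemma 4.** *Under Assumption 1, one can assign to each $f\in\mathcal F$ a word in the letters $(i,\pm)$, $i\le N$, and "stop", with the following properties. The word consists of $L$ phases, and phase $j$ has $n_j$ letters $(i,\pm)$ followed by "stop". The first $j$ phases determine a vector $\pi^j$, and*

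$$\max_i|f(\xi_i)-\pi_i^j|\le r_j,\qquad\sum_{j=1}^Ln_jr_j^2\le M^2.\tag{8}$$

*Proof.* For a finitely supported signed measure $z$ on $\Xi$, let $\|z\|=\sup_{h\in\mathcal H}|z(h)|$. Define

$$U(z)=\sup\ \mathbb E\Big[\Big\|z+\sum_s\sigma_sa_s\delta_{\zeta_s}\Big\|^2-M^2\sum_sa_s^2\Big],$$

where the supremum is over all finite sequences allowed in (3). The empty sequence gives $U(z)\ge\|z\|^2$, and (3) gives $U(0)=0$. Prepending one step to two such sequences gives

$$\tfrac12\big(U(z+a\delta_\zeta)+U(z-a\delta_\zeta)\big)\le U(z)+M^2a^2 .$$

By induction from $z=0$, this also shows that $U$ is finite. Define the prediction

$$p_j(z,i)=\frac{U(z+r_j\delta_{\xi_i})-U(z-r_j\delta_{\xi_i})}{4M^2r_j}.$$

For $a=\pm r_j$, we then have

$$U(z+a\delta_{\xi_i})\le U(z)+M^2a^2+2M^2a\,p_j(z,i).\tag{9}$$

Write $f=\psi(\cdot,h(\cdot))$, and start from $z=0$. During phase $j$, take the least $i$ with $|h(\xi_i)-p_j(z,i)|>r_j$. Record $i$ and the sign of this error, and add $a\delta_{\xi_i}$ to $z$, where $a=\pm r_j$ has that sign. When no such $i$ remains, record "stop" and put $\pi_i^j=\psi(\xi_i,p_j(z,i))$. The next phase continues from the same $z$.

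At each update, $a\,p_j(z,i)\le a\,h(\xi_i)-a^2$. By (9), the quantity $U(z)-2M^2z(h)$ decreases by at least $M^2r_j^2$. It starts at zero and is always at least

$$\|z\|^2-2M^2\|z\|\ge-M^4 .$$

Every phase therefore terminates, and the second part of (8) holds. The recorded letters determine $z$, and hence $\pi^j$. The first part of (8) follows from the stopping rule and the Lipschitz property of $\psi$. ∎

### A.4 Proof of Theorem 1

Assumption 1 is preserved under $\mathcal F\mapsto-\mathcal F$. By Lemma 3, it suffices to prove property $S(M\sqrt{\log N})$.

We telescope $\phi$ along its tangent lines. This plays the role that the decomposition of coordinates by magnitude plays for the square function in [7, 13]. Convexity makes all increments of the slope nonnegative, which gives a second budget to pair with (8).

*Step 1: rounding $\phi$.* Put $r=r_L\le R/N$. For $\phi\in\mathcal U$, define

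$$g(s)=r\Big\lfloor\frac{\phi'(r\lfloor s/r\rfloor)}r\Big\rfloor,\qquad\tilde\phi(s)=\int_{-R}^sg .$$

Then $g$ is nondecreasing and $0\le g\le\phi'$. Rounding the argument and rounding the value each change the integral by at most $2Rr$, so $0\le\phi-\tilde\phi\le4Rr$.

For $a$ in the grid $\mathcal A_j=r_j\mathbb Z\cap[-R,R]$, with $j\le L$, let

$$T_a(s)=\tilde\phi(a)+g(a)(s-a)$$

be the tangent to $\tilde\phi$ at $a$. We have $g(a)\in r\mathbb Z\cap[0,2R]$ and $\tilde\phi(a)\in r^2\mathbb Z\cap[0,4R^2]$. For each $a$ there are thus at most $2^{3L+5}$ possible tangents.

*Step 2: telescoping.* Take the vectors $\pi^j$ from Lemma 4, and set

$$a_i^0=-R,\qquad a_i^j=\max\big\{a_i^{j-1},\ r_j\lfloor\pi_i^j/r_j\rfloor-r_j\big\}.$$

These points lie in $\mathcal A_j$, are nondecreasing in $j$, and satisfy $0\le t_i-a_i^j\le3r_j$. Define

$$H_i^0=g(-R),\qquad H_i^j=g(a_i^j)-g(a_i^{j-1})\quad(j\ge1).$$

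These numbers are nonnegative, and $\sum_jH_i^j=g(a_i^L)\le\phi'(t_i)$. Therefore

$$\sum_{j=0}^L\|H^j\|_2^2\le\|\phi'(t)\|_2^2.\tag{10}$$

For $j\ge1$, the affine function $T_{a_i^j}-T_{a_i^{j-1}}$ has slope $H_i^j$. It is nonpositive at $a_i^{j-1}$ and nonnegative at $a_i^j$. It consequently equals $H_i^j(s-b_i^j)$ for some $b_i^j\in[a_i^{j-1},a_i^j]$; if $H_i^j=0$, we take $b_i^j=a_i^j$. Also $T_{-R}(s)=H_i^0(s-b_i^0)$ with $b_i^0=-R$. In all cases,

$$0\le t_i-b_i^j\le6r_j.\tag{11}$$

The last tangent satisfies $|\phi(t_i)-T_{a_i^L}(t_i)|\le4Rr+6Rr$. Summing over $i$ gives

$$\Big|\sum_i\sigma_i\phi(t_i)\Big|\le\sum_{j=0}^L\Big|\sum_i\sigma_iH_i^j(t_i-b_i^j)\Big|+10R^2.\tag{12}$$

*Step 3: counting descriptions.* The *level-$j$ description* of $(f,\phi)$ consists of the first $j$ phases of the word for $f$, together with the tangents $T_a$ for $a\in\mathcal A_j$. It determines $H^j$ and $b^j$, and it does not involve the signs $\sigma_i$. Assign it the length

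$$B_j=(n_1+\dots+n_j+j)\log(2N+1)+(2^{j+1}+1)(3L+5).$$

Words ending at their $j$th "stop" form a prefix-free set over an alphabet of $2N+1$ letters. By Kraft's inequality and Step 1, the sum of $e^{-B_j}$ over all level-$j$ descriptions is at most 1.

Moreover, $\sum_{j\ge l}r_j^2\le\frac43r_l^2$ and $R\le M$. Hence (8) gives, for every pair $(f,\phi)$,

$$\sum_{j=0}^Lr_j^2B_j\le CM^2\log N.\tag{13}$$

*Step 4: one description.* Fix a level-$j$ description that occurs, with associated vectors $H$ and $b$. Let $Z$ be the supremum of $|\sum_i\sigma_iH_i(t_i-b_i)|$ over all $f\in\mathcal F$ satisfying (11) for this $b$. Let $t^0$ be the vector of values of one such function.

Contraction and (3) give

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\sigma_iH_i\big(t_i-\psi(\xi_i,0)\big)\Big|\le2M\|H\|_2 .$$

Writing $t-b=(t-t^0)+(t^0-b)$, we deduce that $\mathbb EZ\le(4M+6r_j)\|H\|_2$. By (11), inequality (5) applies to $Z$ with $\rho=6r_j\|H\|_2$.

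Use (5) with deviation parameter $B_j+u+j+1$, and take a union bound over all levels and descriptions. With probability at least $1-e^{-u}$, all of them satisfy

$$Z\le C\|H\|_2\Big(M+r_j\sqrt{B_j+u+j+1}\Big).$$

*Step 5: summation.* On this event, the Cauchy–Schwarz inequality bounds the sum over $j$ in (12) by

$$C\Big(\sum_j\|H^j\|_2^2\Big)^{1/2}\Big((L+1)M^2+\sum_jr_j^2(B_j+u+j+1)\Big)^{1/2}.$$

By (10) and (13), this is at most $C\|\phi'(t)\|_2\big(M\sqrt{\log N}+R\sqrt u\big)$. Since $R\le M\sqrt{\log N}$, the remainder $10R^2$ is also covered by (6). This proves property $S(M\sqrt{\log N})$, and with it Theorem 1. ∎

### A.5 Proof of Theorem 2

Fix $\xi_1,\dots,\xi_N$. Let $\mathcal S$ be the set of vectors $\phi(t)=(\phi(t_i))_i$, where $f\in\mathcal F$ and $\phi$ is convex, nondecreasing and $C^1$, with $\phi(-R)=0$ and $\|\phi'(t)\|_2\le1$. Since $0\le\phi(t_i)\le2R\,\phi'(t_i)$, the set $\mathcal S$ lies in the Euclidean ball of radius $2R$. It also contains 0.

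Fix any $j\ge0$. Rounding an $r_j$-net of $\mathcal F$ as in Step 2 produces at most $\mathcal N(\mathcal F,r_j)$ vectors with entries in $\mathcal A_j$. For each $f$, one of these vectors $(a_i)$ satisfies $0\le t_i-a_i\le3r_j$.

For $a\in\mathcal A_j$, put $I_a=\{i:a_i>a\}$. At most $2^{j+1}$ of these sets are nonempty. Summing over those, define

$$w=r_j\sum_a\theta_a\frac{1_{I_a}}{\sqrt{|I_a|}},\qquad\theta_a=\phi'(a)\sqrt{|I_a|}.$$

We have $\theta_a\in[0,1]$, because $\phi'(a)\le\phi'(t_i)$ for $i\in I_a$.

The coordinate $w_i$ is the lower Riemann sum for $\int_{-R}^{a_i}\phi'$. Hence $0\le\phi(t_i)-w_i\le4r_j\phi'(t_i)$, and $\|\phi(t)-w\|_2\le4r_j$. Rounding each $\theta_a$ down to a multiple of $2^{-j}$ moves $w$ by at most $2r_j$.

Thus $\mathcal S$ has a Euclidean $6r_j$-net whose log-cardinality is at most

$$\log\mathcal N(\mathcal F,r_j)+2^{j+1}\log(2^j+1).$$

Dudley's bound gives $\mathbb E\sup_{w\in\mathcal S}|\langle\sigma,w\rangle|\le C(\mathcal D+R)$. Inequality (5) and homogeneity in $\phi$ now yield property $S(\mathcal D+R)$; note that $\phi'(t)=0$ forces $\phi(t)=0$. The same argument applies to $-\mathcal F$, and Lemma 3 completes the proof. ∎

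### A.6 Proof of Theorem 3

(i) Let $\xi$ be uniform on the standard basis of $\mathbb R^m$. The number of basis vectors missing from the sample has mean $m(1-1/m)^N=N^{1/2+o(1)}$. Its variance is at most its mean, since $(1-2/m)^N\le(1-1/m)^{2N}$. With probability tending to one, some basis vector is therefore missing. The portfolio holding that asset has the required property with $q=1/m$.

(ii) We adapt the subspace construction and second moment argument of Błasiok et al. [4]. Put

$$d=\lfloor\log_2m\rfloor,\qquad s=\min\big\{\lfloor d/4\rfloor,\lfloor\tfrac12\log_2N\rfloor\big\},\qquad q=\frac{ds}{20N},\qquad\alpha=2^sq .$$

The hypotheses give $s\to\infty$ and $ds2^{-s}\to0$. They also give $\alpha\le1$ and $q\le\frac12$ eventually.

Let $\omega$ be uniform on $\mathbb F_2^d$, and let $\chi$ be an independent Bernoulli variable with parameter $\alpha$. Index $2^d$ of the assets by $a\in\mathbb F_2^d$, with returns $\chi(-1)^{\langle a,\omega\rangle}$. Give the other assets return zero.

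For an $s$-dimensional subspace $V$, the equally weighted portfolio on $V$ has return $\chi\,1\{\omega\perp V\}$. This is Bernoulli with parameter $q$. Let $Z$ count the subspaces whose portfolios return zero on all $N$ observations.

If $\dim(V\cap V')=l$, both returns equal 1 with probability $q2^{l-s}$. Therefore, for independent uniformly chosen subspaces $V,V'$,

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big(\frac{1-2q+q2^{l-s}}{(1-q)^2}\Big)^N\le\mathbb E\exp\Big(\frac{ds\,2^{l-s}}5\Big).$$

The space $V$ has at most $2^{sl}$ subspaces of dimension $l$, and each lies in $V'$ with probability at most $2^{(s-d)l}$. Since $s\le d/4$, the intersection has dimension $l$ with probability at most $2^{-dl/2}$. Also $s2^{l-s}\le l$ for $1\le l\le s$. Consequently,

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\exp\Big(\frac{ds2^{-s}}5\Big)+\sum_{l\ge1}\big(2^{-1/2}e^{1/5}\big)^{dl}\longrightarrow1,$$

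because $2^{-1/2}e^{1/5}<1$. Hence $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. Finally, $ds$ is at least a constant multiple of $\log m\,\log\min\{m,N\}$. ∎
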